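# A Cube-Root Law for Load Balancing in Fat Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Ofan is called optimal because its modeled average queue does not grow with the message size. This criterion leaves open how much buffer a large fabric needs.

We answer the question for *pod-local* load balancing, where a packet's route may depend on every destination in its source pod and on shared randomness, but not on feedback from other pods. We consider a random permutation sent at line rate through a slotted, failure-free, three-level fat tree of radix $k$ with FIFO queues. For messages of at least $k^{4/3}$ packets, the best possible expected maximum queue is $k^{1/3}$, up to logarithmic factors. Every pod-local scheme needs $\Omega(k^{1/3}/\log^{2/3}k)$ packets. A per-flow rotation with suitably chosen starting points needs $O(k^{1/3}\log k)$, while Ofan needs $\Omega(\sqrt k)$. In two-level fat trees, the optimal exponent is $1/4$. All bounds are asymptotic in $k$, and none relies on a queueing approximation.

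## 1 Introduction

**Bounded queues.** AI collectives drive every host at line rate, so any imbalance between paths becomes a queue. McClure et al. [1, 2] analyze how these queues scale with the message size $m$ under a random permutation. They find an average queue of order $\sqrt m$ for random spraying. For destination-based rotation, as in DRB [3] and their own Ofan, an $N\,D/D/1$ approximation gives $O(1)$. They take $O(1)$ as the definition of optimal load balancing (LB).

**The hidden constant.** This $O(1)$ depends on the switch radix $k$. Moreover, it is the *maximum* queue that decides whether a buffer overflows, and the simulations in [1] show that it tracks the collective completion time (CCT). For the maximum, the exact bound on Ofan in [1] is $k/2+1$, and it covers only the first of five queueing layers.

A central scheduler can route any permutation on disjoint paths, so the topology itself forces no queueing. We ask how small the maximum queue can be when pods decide separately, as they do in Ofan.

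**A cube root.** Three effects explain the answer informally.

**(1) Sources must repair.** If each flow's schedule is dictated by its destination, the downlinks are perfectly balanced. However, a source pod holds a random set of destinations. In a window of $L$ slots, each of its core uplinks is off by about $\sqrt L$ packets, which the pod must reroute.

**(2) Destinations inherit the repairs.** A core downlink receives about $\sqrt L$ repairs from uncoordinated pods. These cancel only up to their square root, $L^{1/4}$.

**(3) Intra-pod traffic leaves slack.** A fraction $1/k$ of the flows never reaches the core, so the downlink has about $L/k$ spare slots. The slack overtakes the noise at $L=k^{4/3}$, where both equal $k^{1/3}$.

The main difficulty is to show that *every* scheme is subject to (1) and (2), however it is designed.

**Contributions.** In the model of §2, we prove the following.

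- Ofan and its pipe-based variant pOfan have expected maximum queue $\Omega(\sqrt k)$ (Thm. 1).
- Every pod-local scheme obeys the lower bounds of Table 1, for $m\ge k^{4/3}$ with three levels and $m\ge k$ with two (Thm. 2).
- A new pod-local scheme, STAGGER, achieves the upper bounds of Table 1 at all layers and for every $m$ (Thm. 3). Unlike Ofan, it assumes that each pod knows its own destinations before sending starts.

**Table 1: Expected maximum queue under a random permutation.**

| Fat tree | Any pod-local scheme | STAGGER |
|---|---|---|
| Three levels | $\Omega(k^{1/3}/\log^{2/3}k)$ | $O(k^{1/3}\log k)$ |
| Two levels | $\Omega(k^{1/4}/\log^{1/2}k)$ | $O(k^{1/4}\log^{3/4}k)$ |

We give the model in §2, the lower bounds in §3 and the algorithm in §4. Limitations and earlier work follow in §§5–6. The appendices contain all proofs.

## 2 Background and Methodology

### 2.1 Network and Workload

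**Topology.** Let $k$ be even and sufficiently large, and let $w=k/2$. The three-level fat tree has $k$ pods. Each has $w$ edge switches, $w$ aggregation switches and $M=w^2$ hosts. There are $M$ cores, and core $c\in\{0,\dots,M-1\}$ connects to aggregation switch $c\bmod w$ of every pod.

The two-level fat tree has $k$ edge switches with $M=w$ hosts each, and $M$ cores. There, we treat each edge switch as a pod. Both networks have $n=kM$ hosts, and one link in each direction between each pod and each core.

**Workload.** As in [1], host $h$ sends $m$ packets to $\sigma(h)$, where $\sigma$ is a uniform random derangement. Paths are shortest paths, buffers are infinite, and there are no ACKs, failures or congestion control.

**Queues.** Time is slotted. Each host sends its packet number $t$ in slot $t$, for $0\le t<m$. Each nonempty output queue sends one packet per slot in FIFO order, and that packet is available at the next switch one slot later. Our metric $Q$ is the largest number of packets in any queue at the start of any slot.

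### 2.2 Pod-Local LB

A scheme is **pod-local** if the core used by each inter-pod packet is determined by:

- the packet's source and number;
- the restriction of $\sigma$ to its source pod;
- a random seed that is independent of $\sigma$ and shared by the whole network.

Memory and computation are unlimited.

The northbound queues and pointers of a pod see only that pod's packets. Hence the class contains random spraying, round-robin, join-the-shortest-uplink-queue, DRB, Ofan and pOfan. It excludes schemes that use remote congestion signals, such as REPS and CONGA (see [1]).

## 3 The Limits of Pod-Local LB

### 3.1 Independent Pointers

Ofan starts its pointers at independent uniform positions. Each pointer is balanced over a full rotation. Over half a rotation, however, it acts on a given uplink like a coin flip (proof in Appendix B).

**Theorem 1.** *In the three-level fat tree with $m\ge k$, Ofan and pOfan have $E[Q]=\Omega(\sqrt k)$. Their expected CCT is $m+\Omega(\sqrt k)$ slots.*

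### 3.2 Queue-Size Lower Bounds

Better pointers can help, but only up to the following limit.

**Theorem 2.** *In the three-level fat tree with $m\ge k^{4/3}$, every pod-local scheme has*
$$E[Q]=\Omega\big(k^{1/3}/\log^{2/3}k\big).$$
*In the two-level fat tree with $m\ge k$, every pod-local scheme has $E[Q]=\Omega(k^{1/4}/\log^{1/2}k)$.*

**Rigidity.** The load on a core downlink is a sum of $k$ terms, each chosen by a different pod. Essentially the only thing that correlates the pods is that their destination sets partition the hosts. Appendix C shows that there is then only one way to keep the sum nearly constant. The pods must agree on an integer weight for each host, and each pod must send, up to a constant and a small error, the total weight of its destinations.

**From weights to queues.** Negative weights could make the fluctuations cancel on the uplinks. Appendix D shows that they are rare: in a short window most pods send nothing on a given downlink, so they have nothing to subtract. Positive weights make the uplinks fluctuate by $\sqrt L$. With queues of size $B$, rigidity allows a correction of only $O(B^2\log k)$. Taking $L=kB$ gives the cube root.

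## 4 STAGGER

### 4.1 Algorithm

**Offsets.** Each host $h$ gets an offset $x_h\in\mathbb Z_M$. Its packet $t$ uses aggregation switch $(t-x_h)\bmod w$ and core $(t-x_h)\bmod M$, as far up as it needs to go. Forwarding is thus a plain per-flow rotation, and only the offsets are new.

Label host $i$ of edge switch $e$ in each pod by $we+i$, where $0\le e,i<w$. The *preference* $p_h$ is the label of $\sigma(h)$. Taking $x_h=p_h$ would balance every downlink. Each pod repairs its uplinks in three steps, breaking all ties by source index.

**(1) Columns.** In each edge switch, sort the $w$ hosts by $p_h\bmod w$. The *column* $\varphi_h\in\{0,\dots,w-1\}$ is the rank of $h$.

**(2) Tokens.** Cut the *tokens* $0,\dots,M-1$ into fixed consecutive blocks of length between $\Lambda$ and $2\Lambda$, where $\Lambda=\lceil k^{4/3}\ln k\rceil$. In each block, sort by $p_h$ the hosts whose preference lies in the block. Give them the block's tokens in increasing order, until either hosts or tokens run out. Then give the *leftover* tokens of all blocks to the leftover hosts, in index order. Let $y_h$ be the token of $h$.

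**(3) Exchange.** For each destination pod, list the hosts sending to it by increasing column. List their tokens by increasing residue modulo $w$. If the $i$-th host is $h$ and the $i$-th token is $y$, set
$$x_h=y-(y\bmod w)+\varphi_h .$$

Columns balance the edge links, and tokens balance the core links. The exchange reconciles the two while leaving each destination pod with the same tokens.

In a two-level tree, $p_h$ is the index of $\sigma(h)$ in its edge switch. We run only step (1) and set $x_h=\varphi_h$.

### 4.2 Bounded Queue Sizes

**Theorem 3.** *For every $m$, STAGGER has*
$$Q=O(k^{1/3}\log k)$$
*in the three-level fat tree, and $Q=O(k^{1/4}\log^{3/4}k)$ in the two-level fat tree. Both bounds hold in expectation, and with probability at least $1-k^{-10}$.*

The proof is in Appendix E. A packet crosses at most five queues, so the expected three-level CCT is $m+O(k^{1/3}\log k)$. The excess over $m$ is polynomially smaller than Ofan's.

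## 5 Discussion

**Information.** STAGGER needs the pod's own destination list in advance, and no messages between pods. Thm. 2 grants the same information to every scheme. STAGGER also tolerates imperfect synchronization: by the proof of Lemma 5, a skew of $s$ slots between start times adds $O(s)$ to the bound.

**Scope.** We have not optimized constants or run simulations, and we claim no gain at current radices such as $k=64$. Thm. 2 concerns the maximum queue and gives no lower bound on the average. The three-level bound of Thm. 3 uses the intra-pod flows of a random permutation, so it does not cover purely inter-pod traffic.

**Open questions.** A factor of $\log^{5/3}k$ separates the three-level bounds. We also do not know how quickly limited feedback lowers the exponent.

## 6 Related Work

**Rotation.** Per-flow rotation over the cores is due to DRB [3]. The workload and the focus on downlinks come from [1, 2], which are the closest work. Their lower bounds concern particular algorithms and growth in $m$. We know of no earlier lower bound in $k$ for all pod-local schemes on this workload, nor of an earlier pod-local scheme with a proved $o(\sqrt k)$ maximum queue.

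Our preferences combine destination-indexed routing [4] with the cyclic schedules of load-balanced switches [5]. Wang et al. [6] adjust destination-indexed routes locally to reduce path collisions. Zahavi et al. [7] converge to non-blocking routes using feedback and throttled flows.

**Distributed lower bounds.** Attiya and Hay [8, 9] bound from below the delay of parallel packet switches with distributed demultiplexers. Their bounds use worst-case arrivals. Ours hold for a single random permutation at constant rate.

**Techniques.** The rigidity lemma is in the spirit of the Friedgut–Kalai–Naor theorem [10], its version for slices [11], and linearity and low-degree tests on slices [12, 13]. We need unbounded integer values, $L^1$ error and one linear function common to $k$ players, so we prove it directly. Its first step adapts the standard proof of the level-1 inequality [14]. The fourth root produced by sorting is the Bahadur–Kiefer effect [15]. Lemma 5 is standard network calculus [16].

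## 7 Conclusion

Among schemes whose queues are bounded in the message size, buffer needs can still differ polynomially in the radix. For pod-local LB of a random permutation with long messages, the optimal maximum queue has exponent $1/3$ with three levels and $1/4$ with two. Rotation attains both exponents once its starting points are chosen from the destinations.

## Appendix A: Probabilistic Tools

"W.h.p." means with probability at least $1-k^{-a}$ for any desired constant $a$, on which the hidden constants may depend. Union bounds over polynomially many events are implicit. We use three known facts.

**Block inequality** ([17, §4.2.2]; also [18, Thms. 1 and 4]). Let $\sigma$ be a uniform permutation, and partition its domain into groups $P$. If each $f_P\ge0$ depends only on $\sigma|_P$, then
$$E\prod_P f_P\le\prod_P\big(E f_P^2\big)^{1/2}.\tag{1}$$

**Chernoff bound.** If $Ee^{\theta Z}\le e^{2\theta^2V}$ for all $|\theta|\le1/4$, then w.h.p.
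$$|Z|=O\big(\sqrt{V\ln k}+\ln k\big).\tag{2}$$
The exponential moments of a hypergeometric variable are at most those of the corresponding binomial [19].

**Kneser spectrum** [20]. For a function $f$ on the $M$-subsets of the $n=kM$ hosts, let $(Tf)(S)$ be the mean of $f$ over the $M$-sets disjoint from $S$. The operator $T$ has orthogonal eigenspaces $V_0,\dots,V_M$. Its eigenvalue on $V_i$ is $(-1)^i\prod_{l=0}^{i-1}\frac{M-l}{n-M-l}$, of modulus at most $(k-1)^{-i}$. The space $V_0$ consists of the constants. The space $V_1$ consists of the functions $S\mapsto\sum_{j\in S}\gamma(j)$ with $\sum_j\gamma(j)=0$.

## Appendix B: Proof of Thm. 1: Independent Pointers

Fix an edge switch. Under a uniform permutation, its $w$ flows go to $w$ distinct other edge switches, except with probability at most
$$\binom w2\frac{w-1}{n-1}+\frac{w^2}{n}=\frac14+o(1).$$
At least a third of all permutations are derangements. So under our workload, this event has probability at least $1/4-o(1)$.

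On this event, each flow has its own pointer, with an independent uniform start. Consider the last $s=\lfloor w/2\rfloor$ packets of each flow. The number of them that take a given uplink is $\mathrm{Bin}(w,s/w)$. It exceeds $s$ by $\Omega(\sqrt w)$ with constant probability. These packets all arrive within $s$ slots, so the excess is still queued after the hosts stop. This proves both claims. ∎

## Appendix C: Rigidity

**Notation.** Let $S$ be a uniform $M$-set of hosts. For a function $g$ on hosts, write $g(S)=\sum_{j\in S}g(j)$, $\|g\|_1=\sum_j|g(j)|$ and $g^-=\max(-g,0)$. Let
$$\operatorname{dev}(Z)=\min_x E|Z-x|.$$
This is a seminorm. For integer-valued $Z$, the minimum is attained at an integer.

Adding a constant to $g$ shifts $g(S)$ by a constant. We may therefore shift any integer-valued $g$ to have median $0$ without changing any deviation.

### C.1 Linear Functions

**Lemma 1.**

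*(a) If $g$ is integer-valued with median $0$ and $\rho=\operatorname{dev}(g(S))$, then $\|g\|_1/k=O(\rho+\rho^2)$.*

*(b) Let $\gamma$ be real-valued. Suppose $E\operatorname{dist}(\gamma(S)+x,\mathbb Z)^2\le\eta$ for some real $x$, where $\eta$ is below a small absolute constant. Then some integer-valued $g$ has $\operatorname{Var}(\gamma(S)-g(S))=O(\eta)$.*

*(c) For any $g$ and any pod $Y$, the means of $g$ on $Y$ and off $Y$ differ by $O\big(\sqrt{k/M}\,\operatorname{dev}(g(S))\big)$.*

*Proof.* Generate $S$ by drawing $M$ disjoint random pairs $(j_i,j_i')$ and picking one host from each pair by a fair coin. Conditioning on pair $i$ amounts to conditioning the other pairs to avoid two given hosts. That event has probability at least $1-4/k\ge1/2$. So if $z\ge0$ depends only on pair $i$ and $F\ge0$ only on the other pairs, then $E[F\mid\text{pair }i]\le2EF$. By Jensen's inequality,
$$E\frac{z}{1+F}\ge\frac{Ez}{1+2EF}.\tag{3}$$

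(a) Let $d_i=g(j_i)-g(j_i')$ and $H=(\sum_i d_i^2)^{1/2}$. Let $H_i$ be the same expression without term $i$. Given the pairs, $g(S)$ is a constant plus the symmetric sum $\sum_i\pm d_i/2$. Khintchine's inequality gives $EH=O(\rho)$.

If $d_i\ne0$, then $|d_i|\ge1$, so $H\le|d_i|(1+H_i)$. Therefore
$$H\ge\sum_i\frac{|d_i|}{1+H_i}.$$
Since $0$ is a median, $\sum_j|g(j)-g(j')|\ge\|g\|_1$ for every $j'$. Hence $\sum_iE|d_i|\ge\|g\|_1/k$. By (3), $\|g\|_1/k\le EH\,(1+2EH)$.

(b) Let $d_i=\operatorname{dist}(\gamma(j_i)-\gamma(j_i'),\mathbb Z)$ and $V=\sum_i d_i^2$. Averaging over the coins first,
$$1-2\pi^2\eta\le\big|Ee^{2\pi\mathrm i\gamma(S)}\big|\le E\prod_i\cos(\pi d_i)\le Ee^{-V}\le E\frac1{1+V}.$$
Since $1+V\le2(1+V-d_i^2)$, inequality (3) gives
$$2\pi^2\eta\ge E\frac V{1+V}\ge\frac{EV}{2(1+2EV)}.$$
For small $\eta$, this forces $EV=O(\eta)$. So some host $j'$ satisfies $\sum_j\operatorname{dist}(\gamma(j)-\gamma(j'),\mathbb Z)^2=O(k\eta)$.

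Let $g(j)$ be an integer nearest to $\gamma(j)-\gamma(j')$. Sampling without replacement gives $\operatorname{Var}f(S)\le\frac1k\sum_jf(j)^2$ for every $f$. Apply this to $f=\gamma-\gamma(j')-g$.

(c) Let $N=|S\cap Y|$, and let $\Delta$ be the difference of the two means. Then $E[g(S)\mid N]$ is $N\Delta$ plus a constant, so $\operatorname{dev}(g(S))\ge|\Delta|\operatorname{dev}(N)$. Since $M/k\ge1/2$, part (a) applied to $\mathbf 1_Y$ gives $\operatorname{dev}(N)=\Omega(\sqrt{M/k})$. ∎

**Lemma 2 (Few negative weights).** *There is a constant $\alpha>0$ with the following property. Let $X(S)\ge0$ and $g$ be integer-valued, with $g$ of median $0$, and let $\eta=\operatorname{dev}(X(S)-g(S))$. If $EX+\eta\le\alpha$, then*
$$\|g\|_1=O\big(k(EX+\eta)\big)\qquad\text{and}\qquad\|g^-\|_1\le2k\eta.$$

*Proof.* We have $\operatorname{dev}(g(S))\le EX+\eta$, so Lemma 1(a) gives the first claim. In particular, $u=\|g\|_1/k\le1/2$ for small $\alpha$.

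Let the integer $x$ attain $E|X-g(S)-x|=\eta$. Since $E|g(S)|\le u$, we get $|x|\le\eta+EX+u<1$, so $x=0$. As $X\ge0$, it follows that $E[(g(S))^-]\le\eta$.

The support of $g$ has at most $uk$ hosts. Each of them is the only support host in $S$ with probability at least $(1-u)/k$. Hence $E[(g(S))^-]\ge\|g^-\|_1/(2k)$. ∎

### C.2 A Steady Sum Forces Common Weights

**Lemma 3 (Rigidity).** *Let $(S_P)$ be a uniform partition of the hosts into $k$ labeled $M$-sets. Let the $X_P$ be nonnegative integer-valued functions of $M$-sets, and let $D=\sum_PX_P(S_P)$. Suppose $E|D-\lambda|\le\beta$, where $\beta\ge1$ and $\lambda$ is an integer in $[0,k\beta]$. Suppose also that $\beta^2\ln k/k$ is below a small absolute constant. Then a single integer-valued $g$ satisfies*
$$\sum_P\operatorname{dev}\big(X_P(S)-g(S)\big)=O(\beta^2\ln k).$$

*Proof.* We have $\sum_P(X_P(S_P)-\lambda)^+\le(D-\lambda)^+$. So we may replace each $X_P$ by $\min(X_P,\lambda)$, at a cost of $\beta$ in the conclusion. After this replacement, $Z=D-ED$ satisfies
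$$E|Z|\le4\beta,\qquad|Z|\le k^2\beta,\qquad\sum_PEX_P^2\le\lambda\,ED\le2k^2\beta^2.$$
Let $\psi(x)=\min(x^2,\beta|x|)$. It satisfies $\psi(2x)\le4\psi(x)$ and $\psi(x+y)\le4\psi(x)+4\psi(y)$.

**Step 1: single pods say little about the sum.** Let $r_P(S)=E[Z\mid S_P=S]$, and let $h_P$ be $r_P/\beta$ clipped to $[-1,1]$. Then $\psi(r_P)=\beta r_Ph_P$. Define
$$s=\beta^{-2}\sum_PE\psi(r_P),\qquad\Phi=\sum_P\big(h_P(S_P)-Eh_P\big).$$
We have $\sum_PEh_P^2\le s$ and $E[Z\Phi]=\beta s$.

By (1) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, we get $Ee^{\theta\Phi}\le e^{2\theta^2s}$ for $|\theta|\le1/4$. Apply (2) with failure probability $k^{-3}$, and use $|\Phi|\le2k$ on the failure event:
$$\beta s\le4\beta\cdot O\big(\sqrt{s\ln k}+\ln k\big)+2\beta.$$
Therefore $s=O(\ln k)$.

**Step 2: common real weights.** Let $\gamma(S)$ be the projection of $\frac1k\sum_PX_P(S)$ onto $V_1$, and let $e_P(S)=X_P(S)-EX_P-\gamma(S)$. By orthogonality, $\sum_PEe_P^2\le2k^2\beta^2$. Also, $\bar e=\sum_Pe_P$ is orthogonal to $V_0$ and $V_1$.

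The sets $S_P$ partition the hosts, so $\sum_P\gamma(S_P)=0$ and $Z=\sum_Pe_P(S_P)$. Conditioning on $S_P$ gives
$$r_P=e_P+T\bar e-Te_P.$$
We have $E\bar e^2\le k\sum_PEe_P^2$, so the Kneser spectrum yields
$$\sum_PE(r_P-e_P)^2\le2\Big(\frac{k^2}{(k-1)^4}+\frac1{(k-1)^2}\Big)\sum_PEe_P^2=O(\beta^2).$$
Together with Step 1, this gives $\sum_PE\psi(e_P)=O(\beta^2\ln k)$.

**Step 3: integer weights.** Since $X_P$ is an integer,
$$\operatorname{dist}(\gamma(S)+EX_P,\mathbb Z)^2\le\min(e_P^2,1)\le\psi(e_P).$$
Apply Lemma 1(b) using the pod with the smallest $E\psi(e_P)$. It gives an integer-valued $g$ with $\operatorname{Var}(\gamma(S)-g(S))=O(\beta^2\ln k/k)$.

Let $W_P=X_P(S)-g(S)$. Then $W_P-EW_P$ is $e_P$ plus the centered version of $\gamma(S)-g(S)$. Hence $\sum_PE\psi(W_P-EW_P)=O(\beta^2\ln k)$.

Let $x_P$ be an integer nearest to $EW_P$. Since $W_P$ is an integer, $|W_P-x_P|\le2|W_P-EW_P|$. Every integer $y$ has $|y|\le\psi(y)$. Therefore $E|W_P-x_P|\le4E\psi(W_P-EW_P)$, and summing over $P$ finishes the proof. ∎

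## Appendix D: Proof of Thm. 2: Cube-Root Lower Bound

**Proof outline.** We first make each pod's behavior a function of its destination set (Step 1). Assuming small queues, we obtain nearly nonnegative weights for each downlink (Steps 2–3). These weights must account for the traffic (Step 4), and then they overload the uplinks (Step 5).

**Parameters.** We will choose a small constant $\delta$, and then a much smaller constant $\varepsilon$. Set

- for three levels, $B=\lceil\varepsilon k^{1/3}/\ln^{2/3}k\rceil$ and $L=kB$;
- for two levels, $B=\lceil\varepsilon k^{1/4}/\ln^{1/2}k\rceil$ and $L=\lfloor\delta M\rfloor$.

Let $A=B^2\ln k$ and $A'=A(1+L/k)$. In both cases, for large $k$,
$$L\le\min(m,kB,\delta M),\qquad A'=o(k),\qquad A'=o(L),\qquad A\sqrt{M/k}=o(L).\tag{4}$$
Moreover, $A^2/L$ tends to $\varepsilon^3$ in the first case and to $2\varepsilon^4/\delta$ in the second. The constants in $O(\cdot)$ and $\Omega(\cdot)$ below do not depend on $\delta$ or $\varepsilon$.

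For a link to or from a core and an interval $I\subseteq[0,L)$, count the packets with numbers in $I$ that use the link. Let $R\ge0$ be the largest excess of such a count over $|I|$. A packet waits fewer than $5Q$ slots in total, and a link sends one packet per slot. Hence $R\le5Q$. Also, $R\le ML\le M^2$.

**Step 1: from derangements to sets.** Fix a seed for which the conditional mean of $Q$ is at most $E[Q]$. Generate a derangement in a different way. Draw a uniform partition $(S_P)$, and then for each pod draw a uniform fixed-point-free bijection $P\to S_P$.

Let $z_P=|S_P\cap P|/M$. The fraction of bijections $P\to S_P$ without a fixed point is at least $\max(1/3,1-z_P)\ge e^{-2z_P}$. So each derangement with $\sum_Pz_P\le5$ is generated with probability at most $e^{10}/n!$. By (1),
$$Ee^{M\sum_Pz_P}\le e^{(e^2-1)M/2}\le e^{4M},$$
so $\sum_Pz_P>5$ has probability at most $e^{-M}$. Under the new distribution, therefore,
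$$ER\le5e^{10}E[Q]+M^2e^{-M}.\tag{5}$$

Draw the bijections in advance, one for each pair $(P,S)$, and fix a choice for which (5) still holds. The only remaining randomness is the partition. By (5), it suffices to prove $ER>B$. **Assume instead that $ER\le B$.**

For $P\ne Y$, let $X^{c,I}_{PY}$ count the packets with numbers in $I$ that go from pod $P$ to pod $Y$ through core $c$. Set $X^{c,I}_{YY}=0$. By pod-locality, $X^{c,I}_{PY}$ is a function of $S_P$ alone. We omit $I$ when $I=[0,L)$.

**Step 2: windows with little idleness.** Fix $c$ and $Y$. Define
$$D^I=\sum_PX^{c,I}_{PY}(S_P),\qquad\iota(I)=|I|-ED^I.$$
The idleness $\iota$ is additive. It is at most $1$ on a single slot, and at least $-B$ on any interval.

Cut $[0,L)$ into *pieces* from left to right, ending a piece as soon as its idleness reaches $B$. Every prefix of a piece has idleness in $[-B,2B]$. So every subinterval $I$ of a piece has $\iota(I)\le3B$, and
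$$E\big|D^I-|I|\big|=\iota(I)+2E(D^I-|I|)^+\le5B.$$
By (4), Lemma 3 applies with $\lambda=|I|$ and $\beta=5B$. It gives an integer-valued $g^I$ with
$$\sum_P\operatorname{dev}\big(X^{c,I}_{PY}(S)-g^I(S)\big)=O(A).\tag{6}$$

The number of pieces is $N_{cY}\le2+\iota([0,L))/B$. In expectation, $M(1-1/k)$ flows enter $Y$ from other pods. So $\iota([0,L))$ averages to $L/k\le B$ over the $M$ cores, and
$$\operatorname{avg}_cN_{cY}\le3\quad\text{for every }Y.\tag{7}$$

**Step 3: the weights are nearly nonnegative.** Cut a piece $J$ into $O(1+L/k)$ short intervals $I$, each of length at most $\alpha k/6$. Shift each $g^I$ to have median $0$.

For each such $I$, we have $ED^I\le|I|+B$. By Markov's inequality, some pod $P$ has both $EX^{c,I}_{PY}\le3(|I|+B)/k$ and a term of size $O(A/k)$ in (6). Lemma 2, applied to this pod, gives
$$\|g^I\|_1=O(|I|+A),\qquad\|(g^I)^-\|_1=O(A).$$

Next, shift $g^J$ so that $f=g^J-\sum_Ig^I$ has median $0$. Packet counts add over intervals, so (6) and the triangle inequality give $k\operatorname{dev}(f(S))=O(A')$. Since $A'=o(k)$, Lemma 1(a) gives $\|f\|_1=O(A')$. Hence $\|g^J\|_1=O(|J|+A')$ and $\|(g^J)^-\|_1=O(A')$.

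Let $g_{cY}=\sum_Jg^J$. Summing over the pieces, and using (6) once per piece,
$$\sum_P\operatorname{dev}\big(X^c_{PY}(S)-g_{cY}(S)\big)=O(AN_{cY}),\tag{8}$$
$$\|g_{cY}\|_1=O(L+A'N_{cY}),\qquad\|g_{cY}^-\|_1=O(A'N_{cY}).\tag{9}$$

**Step 4: the weights carry the traffic.** Every inter-pod packet uses some core. So $\sum_cX^c_{PY}(S)=L|S\cap Y|$ for $P\ne Y$. By (7) and (8), the function $f=\sum_cg_{cY}-L\mathbf 1_Y$ satisfies
$$(k-1)\operatorname{dev}(f(S))=O(AM).$$
By Lemma 1(c), its means on and off $Y$ differ by $O(A\sqrt{M/k})=o(L)$.

The means of $\sum_cg_{cY}$ on and off $Y$ therefore differ by at least $L-o(L)$. This difference is at most $\frac1M\sum_c\|g_{cY}\|_1$. Hence
$$\operatorname{avg}_c\|g_{cY}\|_1\ge L-o(L).\tag{10}$$

**Step 5: the uplinks.** Define
$$G_c=\sum_Yg_{cY},\qquad u_c=\|G_c\|_1/k,\qquad\rho_c=\operatorname{dev}(G_c(S)),\qquad N_c=\operatorname{avg}_YN_{cY}.$$

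*The weights fluctuate.* We have
$$u_c\ge\frac1k\sum_jG_c(j)=\operatorname{avg}_Y\big(\|g_{cY}\|_1-2\|g_{cY}^-\|_1\big).$$
So (7), (9) and (10) give $\operatorname{avg}_cu_c\ge L-o(L)$. Also by (9), $u_c\le C(L+A'N_c)$ for an absolute constant $C$.

Call a core *good* if $A'N_c\le L$. By (7), the other cores contribute at most $6CA'=o(L)$ to $\operatorname{avg}_cu_c$.

Choose $\delta<1/(4C)$. A good core then has $u_c\le2CL<M/2$. So $G_c$ vanishes on more than half of the hosts, and its median is $0$. By Lemma 1(a),
$$u_c=O\big(\min(L,\rho_c+\rho_c^2)\big)=O(\rho_c\sqrt L).$$
Averaging over the cores gives $\operatorname{avg}_c\rho_c=\Omega(\sqrt L)$.

*The loads do not.* The load on the link from $P$ to $c$ is $U_P^c=\sum_YX^c_{PY}$. Since $E(U_P^c-L)^+\le B$,
$$\operatorname{dev}(U_P^c)\le E|U_P^c-L|\le L-EU_P^c+2B.$$
The right side averages over the cores to $L/k+2B\le3B$. By (8),
$$k\rho_c\le\sum_P\operatorname{dev}(U_P^c)+O(kAN_c).$$
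With (7), this gives $\operatorname{avg}_c\rho_c=O(A)$.

The two estimates imply $L=O(A^2)$, which is false once $\varepsilon$ is small enough. Hence $ER>B$, and (5) gives $E[Q]=\Omega(B)$. ∎

## Appendix E: Proof of Thm. 3: STAGGER's Queues

**Proof outline.** We show that the repairs cancel at the edge downlinks (Step 2) and at the core downlinks (Step 3). We then show that the exchange moves tokens only slightly (Step 4), and bound the queues (Step 5).

We let $\sigma$ be a uniform permutation. Conditioning on a derangement at most triples each failure probability.

### E.1 Two Lemmas

Divide the hosts into $N$ *groups*, either the pods or the edge switches. Within a pod we use the labels of §4.1, and within an edge switch we use these labels modulo $w$. The *profile* of a group lists the label of $\sigma(h)$ for each of its hosts $h$. An edge switch's profile determines its columns. A pod's profile determines both its columns and its tokens.

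**Lemma 4 (Cancellation).** *Fix a group $Y$ and a set $\mathcal P$ of groups. For each $P\in\mathcal P$, let its profile determine weights $a_h\in\{-1,0,1\}$ for $h\in P$, of which at most $v$ are nonzero.*

*(a) W.h.p.,*
$$\Big|\sum_{P\in\mathcal P}\sum_{h\in P}a_h\Big(\mathbf 1[\sigma(h)\in Y]-\frac1N\Big)\Big|=O\Big(\sqrt{\frac{v|\mathcal P|\ln k}N}+\ln k\Big).$$

*(b) If the profile of a group determines a set of exactly $v$ of its hosts, then w.h.p. at least $v/(2N)-O(\ln k)$ of them send to $Y$.*

*Proof.* Condition on the profile of $P$. The hosts of $P$ with a given destination label send to distinct, uniformly random groups. These choices are independent across labels. For each label, at most one such host sends to $Y$, and each does so with probability $1/N$. Hence $Z_P=\sum_{h\in P}a_h\mathbf 1[\sigma(h)\in Y]$ satisfies
$$E\big[e^{\theta Z_P}\mid\text{profile}\big]\le\exp\Big(\frac1N\sum_{h\in P}(e^{\theta a_h}-1)\Big).$$
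For $|\theta|\le1$, the exponential moment of $Z_P-\frac1N\sum_{h\in P}a_h$ is therefore at most $e^{\theta^2v/N}$. Now (1) and (2) give (a).

For (b), give weight $1$ to the set, take $\theta=-1$, and apply Markov's inequality with $1-1/e>1/2$. ∎

**Lemma 5 (From bursts to queues).** *Suppose that for every interval $I$, each link carries at most $|I|+b$ packets with numbers in $I$. Then $Q=O(b+1)$.*

*Proof.* Take the at most five queueing layers in path order. Suppose that each packet $t$ using the current layer arrives there in a slot of $[t,t+\Delta]$. For the first layer, $\Delta=1$.

In any $s$ consecutive slots, a queue of this layer receives at most $s+\Delta+b$ packets. Counting from the start of a busy period, it never holds more than $\Delta+b+1$. By FIFO, the hypothesis holds at the next layer with $2\Delta+b+1$ in place of $\Delta$. ∎

### E.2 Bounding the Bursts

Let $b=k^{1/3}\ln k$. For a large constant $C$, let $d=\lceil C\sqrt{\Lambda\ln k}\rceil$ and $d'=\lceil C\sqrt{w\ln k}\rceil$. Note that $\sqrt{d\ln k}=O(b)$ and $\Lambda/k\ge b$.

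**Step 1: typical profiles.** In any group, the number of hosts with destination label in an interval $I$ is hypergeometric with mean $|I|$.

- An edge profile is *typical* if all these counts are within $d'$ of their means.
- A pod profile is *typical* if its edge profiles are typical, and all its counts with $|I|\le2\Lambda$ are within $d$ of their means.

W.h.p., all profiles are typical. When applying Lemma 4(a), we set the weights of atypical groups to zero, which w.h.p. changes nothing.

In a sorted list, an item of value $p$ and rank $i$ (counted from $0$) satisfies
$$\#\{\text{values}<p\}\le i<\#\{\text{values}<p+1\}.\tag{11}$$
For typical profiles, it follows that $|\varphi_h-(p_h\bmod w)|\le d'$, and that $|y_h-p_h|\le d$ unless $h$ is leftover. Each block also has at most $d$ leftover hosts or tokens.

**Step 2: columns at an edge downlink.** Fix an edge switch $F$ and $z\in\{0,\dots,w\}$. Let
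$$a_h=\mathbf 1[\varphi_h<z]-\mathbf 1[p_h\bmod w<z].$$
These weights sum to zero over the network, since each column and each label occurs $n/w$ times. Each edge switch has $O(d')$ nonzero weights. Exactly $z$ of the hosts sending to $F$ have $p_h\bmod w<z$. So Lemma 4(a), over all edge switches, gives
$$\#\{h:\sigma(h)\in F,\ \varphi_h<z\}=z\pm O(k^{1/4}\ln^{3/4}k).\tag{12}$$

**Step 3: tokens at a core downlink.** Fix a pod $Y$ and a cyclic interval $I\subseteq\mathbb Z_M$, and write $|I|=r\Lambda$. Let
$$a_h=\mathbf 1[y_h\in I]-\mathbf 1[p_h\in I].$$
These weights again sum to zero over the network.

A host with nonzero weight is of one of two kinds. Either its token is within $d$ of an endpoint of $I$, or it is leftover and its preference or token lies in a block meeting $I$. At most $r+2$ blocks meet $I$, so each pod has $O(d(1+r))$ nonzero weights.

By Lemma 4(a), at most $|I|+O(b\sqrt{1+r})$ hosts sending to $Y$ hold a token in $I$. By Lemma 4(b), at least $|I|/(2k)-O(\ln k)\ge rb/2-O(\ln k)$ of them lie in $Y$ itself. Therefore, uniformly in $r$,
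$$\#\{h\notin Y:\sigma(h)\in Y,\ y_h\in I\}\le|I|+O(b\sqrt{1+r})-\frac{rb}2\le|I|+O(b).\tag{13}$$

**Step 4: the exchange.** Fix pods $P$ and $Y$, and $z\in\{0,\dots,w\}$. Among the hosts of $P$ sending to $Y$, let $K(z)$ count those with $\varphi_h<z$. Let $K'(z)$ count those with $y_h\bmod w<z$. For $h\in P$, let
$$a_h=\mathbf 1[\varphi_h<z]-\mathbf 1[y_h\bmod w<z].$$
These weights sum to $wz-wz=0$ over $P$.

A host with nonzero weight is leftover, or has its column within cyclic distance $d+d'$ of $0$ or $z$. There are at most $dM/\Lambda\le dw$ leftover hosts, and each column has $w$ hosts. So $O(dw)$ weights are nonzero. Lemma 4(a) with $\mathcal P=\{P\}$ gives
$$|K(z)-K'(z)|=O(b).$$
For $z\le z'$, exactly $w(z'-z)$ hosts of $P$ have a column in $[z,z')$. So Lemma 4(b) gives
$$K(z')-K(z)\ge(z'-z)/4-O(\ln k).$$

Suppose the exchange matches a column $\varphi$ with a token of residue $\chi$. The two have the same rank, so (11) applies to both.

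- If $\chi>\varphi$, then $K'(\chi)<K(\varphi+1)$, so $K(\chi)-K(\varphi+1)=O(b)$.
- If $\varphi>\chi$, then $K(\varphi)<K'(\chi+1)$, so $K(\varphi)-K(\chi+1)=O(b)$.

In either case $|\varphi-\chi|=O(b)$. Thus every offset is within $O(b)$ of the token it was made from.

**Step 5: all links.** Fix a link and an interval of packet numbers. A link to a host carries one packet per number. An edge uplink carries at most one, because $x_h\equiv\varphi_h\pmod w$ and the columns of an edge switch are distinct.

The other links are used periodically, with period $w$ for the downlinks into edge switches and $M$ for the core links. Each full period carries at most as many packets as its length. In the remaining partial period, the link carries one packet from each relevant flow whose column or offset lies in a cyclic interval $I$ of the same length. There are three cases.

- *Downlink into an edge switch.* By (12), there are at most $|I|+O(k^{1/4}\ln^{3/4}k)$ such flows.
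- *Pod to core.* By Step 4, their offsets come from distinct tokens of the pod, all within $O(b)$ of $I$. So there are at most $|I|+O(b)$ flows.
- *Core to pod.* The exchange preserves the source and destination pods of each token. By Step 4, and by (13) applied to $I$ widened by $O(b)$, there are at most $|I|+O(b)$ flows.

Lemma 5 now gives $Q=O(b)$ w.h.p., for all $m$ at once. In the two-level tree, only the edge profiles and (12) are needed, and we get $Q=O(k^{1/4}\ln^{3/4}k)$ w.h.p.

Finally, for every permutation, periodicity bounds each link's excess by $M$. So $Q=O(k^2)$ always, by Lemma 5. A failure probability of $k^{-10}$ therefore adds only $o(1)$ to $E[Q]$. ∎
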